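# Starting Points and Operators for Which the Hybrid Steepest-Descent Method Converges with Small Steps

Claude

*Autonomous unpublished manuscript*

**Abstract.** Let $T$ be a $\kappa$-strict pseudo-contraction with a fixed point on a real Hilbert space $H$, let $T_\alpha=\alpha I+(1-\alpha)T$ with a constant $\alpha\in[\kappa,1)$, and let $F:H\to H$ be hemicontinuous and strongly monotone. Under the usual conditions on $\{\lambda_n\}$, we ask when $x_{n+1}=(I-\mu\lambda_nF)T_\alpha x_n$ converges strongly to the solution of $\mathrm{VI}(\mathrm{Fix}(T),F)$ for all sufficiently small $\mu$. For given $T$ and $x_0$, this holds for every $F$ if and only if the orbit $\{T_\alpha^nx_0\}$ is relatively compact. In particular, a start in $\mathrm{Fix}(T)$ makes Lipschitz and boundedness assumptions unnecessary. For given $F$, it holds for every $T$ and $x_0$ if and only if $F$ is bounded on bounded sets. The first characterization is also proved for the parallel and cyclic algorithms.

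## 1. Introduction

Let $C$ be a nonempty closed convex set in a real Hilbert space $H$, and let $F:H\to H$. The variational inequality $\mathrm{VI}(C,F)$ asks for $x^*\in C$ with
$$\langle Fx^*,x-x^*\rangle\ge0,\quad\forall x\in C.\tag{1.1}$$
When $C=\mathrm{Fix}(S)$ for a nonexpansive mapping $S$, Yamada's hybrid steepest-descent method [1] is
$$x_{n+1}=(I-\mu\lambda_nF)Sx_n\quad(n\ge0).\tag{1.2}$$
Throughout the paper, $\{\lambda_n\}\subset(0,1)$ is a fixed sequence such that
$$\lambda_n\to0,\qquad\sum_n\lambda_n=\infty,\qquad\text{and either }\ \sum_n|\lambda_{n+1}-\lambda_n|<\infty\ \text{ or }\ \frac{\lambda_n}{\lambda_{n+1}}\to1.\tag{1.3}$$

For Lipschitzian and strongly monotone $F$, the method converges from every starting point; see [1, 2], and [3, 4] for more general families of mappings. He and Xu [5] required $F$ to be Lipschitzian only on bounded sets. He and Liang [6] carried this over to strict pseudo-contractions and to parallel and cyclic algorithms, and Yang and He [7] gave self-adaptive methods for the same class of operators. Related explicit methods that avoid Lipschitz conditions customarily assume boundedness on bounded sets; see, for example, [8]. Without boundedness, Bruck [9] proved convergence for the unconstrained equation when the iteration starts near the solution.

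The theorems of [6] have an unusual hypothesis: besides taking $\mu$ small, they start at a point $x_0$ that already belongs to $C$. There this serves to locate a ball on which the Lipschitz constant is measured. We ask whether the starting point has a real effect on convergence. Say that an algorithm *converges for small $\mu$* if there is $\mu_0>0$, depending on the data, such that $x_n\to x^*$ for every $\mu\in(0,\mu_0)$. For hemicontinuous, strongly monotone $F:H\to H$ and nonexpansive $S:H\to H$ with a fixed point, we prove two characterizations.

* Given $S$ and $x_0$, scheme (1.2) converges for small $\mu$ for every $F$ exactly when $\{S^nx_0\}$ is relatively compact (Theorem 3.4). Otherwise it fails along a sequence $\mu_m\to0$ for the gradient of a $C^\infty$ strongly convex function.
* Given $F$, it converges for small $\mu$ for every $S$ and $x_0$ exactly when $F$ is bounded on bounded sets (Theorem 3.6).

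Thus either of the two special hypotheses of [6], the bounded Lipschitz condition or the feasible start, can be deleted. They cannot both be deleted, even for locally Lipschitzian $F$. To our knowledge, neither characterization has appeared before. Unlike [6], we keep the relaxation parameter constant, use (1.3) also for the cyclic algorithm, and give no formula for $\mu_0$.

We use the following terminology.

(1) $F$ is *$\eta$-strongly monotone*, where $\eta>0$, if $\langle Fx-Fy,x-y\rangle\ge\eta\|x-y\|^2$ for all $x,y$.

(2) $F$ is *hemicontinuous* if $t\mapsto\langle F(x+ty),z\rangle$ is continuous for all $x,y,z$.

(3) $T$ is a *$\kappa$-strict pseudo-contraction*, where $0\le\kappa<1$, if $\|Tx-Ty\|^2\le\|x-y\|^2+\kappa\|(I-T)x-(I-T)y\|^2$ for all $x,y$.

(4) $S$ is *averaged* if $S=tI+(1-t)S'$ with $0<t<1$ and $S'$ nonexpansive.

Strong and weak convergence are written $\to$ and $\rightharpoonup$. The set of weak cluster points of $\{x_n\}$ is $\omega_w(x_n)$, the normal cone to $C$ is $N_C$, and $t^+=\max\{t,0\}$. Set-valued operators are identified with their graphs.

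## 2. Preliminaries

The first four lemmas collect known results.

**Lemma 2.1** (see [10, 11]). *Let $F:H\to H$ be hemicontinuous and $\eta$-strongly monotone, and let $C$ be nonempty, closed and convex.*

(i) *$F$ is locally bounded and norm-to-weak continuous. Hence it is bounded on a uniform neighborhood of each compact set, and $(x,y)\mapsto\langle Fx,y\rangle$ is continuous.*

(ii) *For $\sigma>0$, $J_\sigma=(I+\sigma F)^{-1}$ is nonexpansive on $H$, $FJ_\sigma=(I-J_\sigma)/\sigma$, and $\|FJ_\sigma x\|\le\|Fx\|$. Moreover, $FJ_\sigma x\to Fx$ as $\sigma\to0$.*

(iii) *$F+N_C$ is maximal monotone. It has exactly one zero, the solution $x^*$ of $\mathrm{VI}(C,F)$.*

(iv) *For $u_0\in C$ there is a unique Lipschitzian $u:[0,\infty)\to C$ with $u(0)=u_0$ and $-u'\in(F+N_C)u$ almost everywhere. Both $\|u(t)-x^*\|$ and $\|u'(t)\|$ are $O(e^{-\eta t})$.*

**Lemma 2.2** (see [6, 10, 12]). (i) *For $0\le\alpha<1$, the mapping $T_\alpha=\alpha I+(1-\alpha)T$ has the same fixed points as $T$. It is nonexpansive if and only if $T$ is an $\alpha$-strict pseudo-contraction. It is averaged if $T$ is a $\kappa$-strict pseudo-contraction with $\kappa<\alpha$.*

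(ii) *If $S$ is averaged and $p\in\mathrm{Fix}(S)$, then $\|Sx-p\|^2\le\|x-p\|^2-c\|x-Sx\|^2$ for some $c>0$ and all $x$, and every orbit of $S$ converges weakly. A composition of finitely many averaged mappings with a common fixed point is averaged, and its fixed points are their common fixed points.*

**Lemma 2.3** (see [13]). *Let $S$ be a nonexpansive mapping of a Hilbert space with $\mathrm{Fix}(S)\ne\emptyset$. For each $q$ and $\tau>0$, the equation $z+\tau^{-1}(z-Sz)=q$ has a unique solution. As $\tau\to0$, it converges strongly to the projection of $q$ onto $\mathrm{Fix}(S)$.*

**Lemma 2.4** (see [14, 15]). *Let $G$ be a compact metric space.*

(i) *A self-mapping of $G$ that decreases no distance is a surjective isometry.*

(ii) *An isometry $\vartheta$ of $G$ with a dense two-sided orbit has a unique invariant Borel probability measure $\pi$. This measure is ergodic, and $k^{-1}\sum_{i<k}\beta\circ\vartheta^i\to\int\beta\,d\pi$ uniformly for each continuous real function $\beta$.*

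In Lemmas 2.5–2.7, $S:H\to H$ is nonexpansive and $S0=0$. Let $E$ be the union of all compact sets $K$ with $S(K)=K$, and let $V$ be its closed linear span. The next lemma is a version of the classical description of limit sets of contractions [16].

**Lemma 2.5.** *The set $E$ is closed and convex. There is an orthogonal operator $U$ on $V$ such that $U=S$ on $E$, $U(E)=E$, and $\{U^nv:n\in\mathbb Z\}$ is relatively compact for each $v\in V$. If $\{S^ny\}$ is relatively compact, then $\|S^ny-U^nu_0\|\to0$ for some $u_0\in E$.*

*Proof.* Let $K$ be compact with $S(K)=K$. Lemma 2.4(i), applied to a right inverse of $S|_K$, shows that $S|_K$ is an isometry. Finite unions of such sets are again such sets, and $\{0\}$ is one of them. Thus $S$ is a bijection of $E$ preserving inner products, and it extends to an orthogonal operator $U$ on $V$. Relative compactness of orbits passes from $E$ to its span and then to $V$.

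For $u,v\in K$ and $t\in[0,1]$, nonexpansiveness and $\|Su-Sv\|=\|u-v\|$ force $S(tu+(1-t)v)=tSu+(1-t)Sv$. So $S$ maps the compact set $tK+(1-t)K$ onto itself, and $E$ is convex. If $u\in\overline E$, the closure of $\{U^nu:n\in\mathbb Z\}$ is a compact subset of $\overline E$, where $S=U$. Hence $u\in E$.

Finally, the strong cluster points of a relatively compact orbit $\{S^ny\}$ form a compact set $K$ with $S(K)=K$. Choose $n_j\to\infty$ with $S^{n_j}y\to w\in K$ and $U^{-n_j}w\to u_0\in K$. The nonincreasing sequence $\|S^ny-U^nu_0\|$ tends to zero along $\{n_j\}$. □

In the next two lemmas, $F$ is hemicontinuous and $\eta$-strongly monotone, and the solution of $\mathrm{VI}(\mathrm{Fix}(S),F)$ is $0$.

**Lemma 2.6.** *The formula*
$$\langle\overline Fu,v\rangle=\lim_{k\to\infty}\frac1k\sum_{i<k}\langle FU^iu,U^iv\rangle\quad(u,v\in V)\tag{2.1}$$
*defines a hemicontinuous, $\eta$-strongly monotone operator $\overline F:V\to V$. With the normal cone taken in $V$, the set $A=\overline F+N_E\subset E\times V$ is closed, is mapped onto itself by $U\times U$, and contains $(0,0)$.*

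*Proof.* The limit exists by Lemmas 2.1(i) and 2.4(ii), applied to the orbit closure of $(u,v)$. It is a bounded linear function of $v$. Strong monotonicity follows by averaging, and $\overline FU=U\overline F$ by shifting the index. Hemicontinuity follows from the uniform continuity of $\langle Fx,y\rangle$ on the compact closure of $\{(U^i(u+tw),U^iv):i\ge0,\ |t|\le1\}$. Therefore $A$ is invariant and maximal monotone, and in particular closed.

For $v\in E$, the means $k^{-1}\sum_{i<k}U^iv$ converge to a point $\bar v\in E$ fixed by $U$, hence by $S$. Thus $\langle\overline F0,v\rangle=\langle F0,\bar v\rangle\ge0$, that is, $(0,0)\in A$. □

Put
$$\Lambda(y;u,a)=\langle a-Fy,y-u\rangle+\eta\|y-u\|^2.\tag{2.2}$$
For $\|y\|,\|Fy\|\le M$, this function is Lipschitzian in $(u,a)$ on bounded sets, uniformly in $y$. The following estimate will replace the contraction property of $I-\mu\lambda_nF$ used in [1, 6]. The functions $W_n$ play the role of correctors in the perturbed test function method [17].

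**Lemma 2.7.** *Let $(u,a)\in A$ and $M,\varepsilon>0$. There are functions $W_n:H\to\mathbb R$, bounded and Lipschitzian on each bounded set uniformly in $n\ge0$, such that*
$$\Lambda(y;U^nu,U^na)\le\varepsilon+W_n(y)-W_{n+1}(Sy)\quad\text{whenever }\|y\|,\|Fy\|\le M.\tag{2.3}$$

*Proof.* Let $\vartheta=U\times U$, and let $G\subset A$ be the compact closure of the two-sided orbit of $(u,a)$. Let $\pi$ be its invariant measure, and let $\mathbf u,\mathbf a:G\to V$ be the coordinate mappings. On $\mathcal H=L^2(G,\pi;H)$ define
$$(\mathcal S\psi)(g)=S\psi(\vartheta^{-1}g).$$
This mapping is nonexpansive, preserves continuity, and fixes $\mathbf u$. Put $\nu=\mathbf a-F\circ\mathbf u$. By Lemma 2.1(ii), $\nu$ is a bounded pointwise limit of continuous functions, so $\nu\in\mathcal H$.

(1) *We have $\langle\nu,\psi-\mathbf u\rangle_{\mathcal H}\le0$ for all $\psi\in\mathrm{Fix}(\mathcal S)$.* For $k\in\mathbb Z$, the function $\delta_k(g)=\|\psi(\vartheta^kg)-\psi(g)\|$ satisfies $\delta_k\circ\vartheta\le\delta_k$ almost everywhere. The two sides have the same integral, so $\delta_k$ is invariant and hence constant. Consequently, for almost every $g$,
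$$\|\psi(\vartheta^ig)-\psi(\vartheta^kg)\|=\|\psi\circ\vartheta^i-\psi\circ\vartheta^k\|_{\mathcal H}\quad(i,k\in\mathbb Z).$$
The translates of any element of $\mathcal H$ form a totally bounded set, by the Arzelà–Ascoli theorem and the density of continuous functions. So, for almost every $g$, the closure of $\{\psi(\vartheta^kg):k\in\mathbb Z\}$ is compact and is mapped onto itself by $S$. Thus $\psi(g)\in E$ and $\psi(\vartheta^kg)=U^k\psi(g)$. Birkhoff's ergodic theorem and (2.1) now give, for almost every $g$,
$$\langle\nu,\psi-\mathbf u\rangle_{\mathcal H}=\langle\mathbf a(g)-\overline F\mathbf u(g),\psi(g)-\mathbf u(g)\rangle.$$
The right side is nonpositive because $g\in A$.

(2) *Approximation.* By step (1), $\mathbf u$ is the projection of $\mathbf u+\nu$ onto $\mathrm{Fix}(\mathcal S)$. Lemma 2.3 gives $z_\tau\to\mathbf u$ with $\tau^{-1}(z_\tau-\mathcal Sz_\tau)\to\nu$. Fix a small $\tau$ and then approximate $z_\tau$ by a continuous $z$. In this way $z$ and $w=\tau^{-1}(z-\mathcal Sz)$ are continuous and as close as we wish in $\mathcal H$ to $\mathbf u$ and $\nu$. Also put $\tilde u=J_\sigma\circ\mathbf u$ with $0<\sigma\le1$. The functions $\tilde u$ and $F\circ\tilde u$ are continuous, and they tend boundedly to $\mathbf u$ and $F\circ\mathbf u$ as $\sigma\to0$.

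Strong monotonicity gives $\Lambda(y;\tilde u,\mathbf a)\le\langle\mathbf a-F\tilde u,y-\tilde u\rangle$. Hence, at every point of $G$ and for $\|y\|,\|Fy\|\le M$,
$$\Lambda(y;\mathbf u,\mathbf a)\le\langle w,y-z\rangle+\beta,\qquad\beta=c\|\tilde u-\mathbf u\|+c\|\mathbf a-F\tilde u-w\|+\|w\|\,\|z-\tilde u\|,\tag{2.4}$$
where $c$ is independent of the approximations. Choose them so that $\int\beta\,d\pi<\varepsilon$.

(3) *The correctors.* Since $\beta$ is continuous, $k^{-1}\sum_{i<k}\beta\circ\vartheta^i\le\varepsilon$ on $G$ for some $k$. The bounded function $b=k^{-1}\sum_{i<k}\sum_{j<i}\beta\circ\vartheta^j$ then satisfies $\beta\le\varepsilon+b-b\circ\vartheta$.

Let a subscript $n$ denote evaluation at $\vartheta^n(u,a)$, and put $\zeta=\mathcal Sz=z-\tau w$. Since $\zeta_{n+1}=Sz_n$,
$$2\tau\langle w_n,y-z_n\rangle\le\|y-\zeta_n\|^2-\|y-z_n\|^2\le\|y-\zeta_n\|^2-\|Sy-\zeta_{n+1}\|^2.$$
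Together with (2.4), this proves (2.3) for $W_n(y)=\|y-\zeta_n\|^2/(2\tau)+b_n$. □

We turn to orbits that are not relatively compact. Let $S_0,S_1,\dots$ be nonexpansive mappings of $H$ fixing $0$, and put $p_n=S_n\cdots S_0x_0$. We consider two situations:

(A) $S_n=S$ for all $n$;

(B) there are only finitely many distinct $S_n$, the sequence $\{p_k\}$ converges weakly, and $\sup_n\|S_np_k-p_k\|\to0$ as $k\to\infty$.

In both, $\sup_n\|S_np_k-p_{k+1}\|\to0$.

**Lemma 2.8.** *Assume (A) or (B), and suppose that $\{p_n\}$ is not relatively compact. There are $r>0$, $\theta>-r^2$, and a relatively compact sequence $\{z_s\}_{s\ge0}\subset\omega_w(p_n)$ with the following properties.*

(i) *For each $s$ there are indices $k_j\to\infty$ such that $p_{k_j}-z_s$ and $p_{k_j+1}-z_{s+1}$ tend weakly to zero, their norms tend to $r$, and their inner product tends to $\theta$.*

(ii) *For each $\varepsilon>0$ there are indices $i_j\to\infty$ and vectors $w_j$ such that $p_{i_j}\rightharpoonup z_0$, $\|p_{i_j}-z_0\|\to r$, and*
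$$\|w_j-(p_{i_j}-z_0)\|\le\varepsilon,\qquad\langle w_j,p_{i_j}-p_i\rangle>0\quad(0\le i<i_j).$$

*Proof.* The norms $\|p_n\|$ decrease to some $\ell$. If $p_{k_j}\rightharpoonup z$, then
$$\|p_{k_j}-x\|^2\to\ell^2-\|z\|^2+\|z-x\|^2\quad(x\in H).\tag{2.5}$$
Let $Z$ be the set of points of least norm in the weakly compact set $\omega_w(p_n)$, and put $r=(\ell^2-\|z\|^2)^{1/2}$ for $z\in Z$. If $r=0$, then (2.5) would make $\{p_n\}$ relatively compact. So $r>0$. A weak limit of points of $Z$ lies in $\omega_w(p_n)$ and therefore has the same norm as those points. Hence $Z$ is norm compact.

(1) *Proof of (i), apart from $\theta>-r^2$ in case (A).* In case (B), let every $z_s$ be the weak limit, and take $\theta=r^2$.

In case (A), given $z'\in Z$, choose $k_j\to\infty$ with $p_{k_j+1}\rightharpoonup z'$ and $p_{k_j}\rightharpoonup z$. From $\|p_{k_j+1}-Sz\|\le\|p_{k_j}-z\|$ and (2.5),
$$r^2+\|z'-Sz\|^2\le\ell^2-\|z\|^2\le r^2.$$
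Thus $z\in Z$ and $Sz=z'$. The mapping $z'\mapsto z$ decreases no distance, so it is onto by Lemma 2.4(i). Therefore $S(Z)=Z\subset E$, and each $z\in Z$ admits indices with $p_{k_j}\rightharpoonup z$ and $p_{k_j+1}\rightharpoonup Uz$.

Choose $z_0\in Z$ and put $z_s=U^sz_0$. The sequence $\|p_{n+1}-p_n\|$ is nonincreasing, and $\|z_{s+1}-z_s\|$ is independent of $s$. So for every $s$ the inner product in (i) tends to the number $\theta$ defined by
$$\lim_n\|p_{n+1}-p_n\|^2=\|z_1-z_0\|^2+2r^2-2\theta.$$

(2) *In case (A), $\theta>-r^2$.* Take the indices $k_j$ belonging to $s=0$. We may assume that $U^{-k_j}z_0\to u\in Z$. Put $q_n=p_n-U^nu$. Then $q_{k_j}\rightharpoonup0$ and $q_{k_j+1}\rightharpoonup0$.

The functions $v\mapsto\|p_n-U^nv\|$ on $Z$ are $1$-Lipschitzian and nonincreasing in $n$, so they converge uniformly. Expanding their squares shows that $\langle q_n,U^nv\rangle$ converges uniformly on $Z$. Along $\{k_j\}$ the limit is zero. Hence $\sup_{v\in Z}|\langle q_n,v\rangle|\to0$, $\|q_n\|\to r$, and
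$$\|p_n-p_m\|^2=\|U^nu-U^mu\|^2+2r^2-2\langle q_n,q_m\rangle+o(1)\quad(n,m\to\infty).$$
It follows that $\langle q_n,q_{n+1}\rangle\to\theta$. By nonexpansiveness it also follows that
$$\langle q_n,q_m\rangle\le\langle q_{n+k},q_{m+k}\rangle+o(1)\quad\text{uniformly in }k\ge0.$$
If $\theta=-r^2$, then $q_n+q_{n+1}\to0$. Letting $k\to\infty$ gives $\langle q_n,q_m\rangle\le-r^2/2$ for all large $n,m$ of opposite parity. For fixed $n$, this is impossible when $m$ is the appropriate one of $k_j,k_j+1$ and $j$ is large.

(3) *Proof of (ii).* Let $p_{k_j}\rightharpoonup z_0$. Choose $\gamma\in(0,1)$ with $\gamma\|z_0\|<\varepsilon$ and $\gamma\|z_0\|\|p_0\|<r^2$, and put
$$w_j=(1-\gamma)(p_{k_j}-z_0)+\gamma p_{k_j}.$$
Let $i_j$ be the first index $i$ with $\langle w_j,p_i\rangle\ge\langle w_j,p_{k_j}\rangle$. This gives the strict inequalities in (ii). We have $\langle w_j,p_{k_j}\rangle\to(1-\gamma)r^2+\gamma\ell^2\ge r^2$, whereas $\langle w_j,p_i\rangle\to\gamma\langle z_0,p_i\rangle<r^2$ for fixed $i$. Thus $i_j\to\infty$.

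Along any subsequence on which $p_{i_j}\rightharpoonup z'$, we have $\lim\|p_{i_j}-z'\|\le r$. Therefore $\limsup\langle p_{k_j}-z_0,p_{i_j}\rangle\le r^2$. The definition of $i_j$ now forces $\liminf\langle p_{k_j},p_{i_j}\rangle\ge\ell^2$, that is, $p_{i_j}-p_{k_j}\to0$. Hence $w_j-(p_{i_j}-z_0)\to\gamma z_0$, and (ii) holds after finitely many $j$ are discarded. □

## 3. Exact Conditions for the Hybrid Algorithm

In this section $T:H\to H$ is a $\kappa$-strict pseudo-contraction with $\mathrm{Fix}(T)\ne\emptyset$, and $\kappa\le\alpha<1$. We study
$$x_{n+1}=(I-\mu\lambda_nF)T_\alpha x_n\quad(n\ge0).\tag{3.1}$$
By Lemma 2.2(i), this is (1.2) with $S=T_\alpha$, and for each $\alpha$ every nonexpansive $S$ with a fixed point arises in this way. For constant $\alpha$, the result of He and Liang reads as follows.

**Theorem 3.1** (see [6]). *Let $F$ be $\eta$-strongly monotone and Lipschitzian on bounded sets, and let $x_0\in\mathrm{Fix}(T)$. Let $\widehat L$ be a Lipschitz constant of $F$ on the closed ball of radius $2\|Fx_0\|/\eta$ about $x_0$. If $0<\mu<\eta/\widehat L^2$, then (3.1) converges strongly to the solution of $\mathrm{VI}(\mathrm{Fix}(T),F)$.*

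If $F$ is unbounded on a ball, it is not enough to confine the iterates to that ball. We shall keep them near a compact set, built from a solution of the evolution equation for $A$. Comparison of discrete and continuous monotone evolutions is a classical tool; see [18].

**Proposition 3.2.** *Let $S,F,E,U,A$ be as in Lemma 2.6. For $u_0\in E$, let $u$ solve $-u'\in Au$, $u(0)=u_0$. Then the closure $K$ of $\{U^nu(t):n\ge0,\ t\ge0\}$ is compact. Suppose that $F$ is bounded on $K_\rho=\{y:\operatorname{dist}(y,K)\le\rho\}$ and that*
$$\|S^{n_0+1}x_0-U^{n_0}u_0\|<\rho\tag{3.2}$$
*for some $n_0\ge0$. Then (1.2) converges to $0$ for small $\mu$.*

*Proof.* By Lemmas 2.6 and 2.1(iv), $u$ exists, and both $u$ and $a=-u'$ decay exponentially. Thus the range of $u$ is totally bounded. Since the $U^n$ are isometries with relatively compact orbits, $K$ is compact.

Let $M$ bound $\|a(t)\|$, and also $\|y\|$ and $\|Fy\|$ on $K_\rho$. Assume $\mu\le\min\{1,1/(2\eta)\}$, and write
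$$h_n=\mu\lambda_n,\qquad t_n=\sum_{k<n}h_k,\qquad y_n=Sx_n,\qquad e_n=y_n-U^nu(t_n).$$
The argument has four steps.

(1) *Choice of correctors.* Fix $\varepsilon>0$. The integrable function $(u,a)$ takes its values, almost everywhere, in the closed set $\Gamma=\{(v,b)\in A:\|v\|,\|b\|\le M\}$, which contains $(0,0)$. So there is a right-continuous step function $(\hat u,\hat a):[0,\infty)\to\Gamma$, with finitely many jumps, such that
$$\int_0^\infty\omega(t)\,dt<\varepsilon,\qquad\omega=\|u-\hat u\|+\|a-\hat a\|.$$
To obtain it, approximate $(u,a)$ by a compactly supported step function, and move each value into $\Gamma$ by at most twice its distance from $\Gamma$.

Apply Lemma 2.7 to each of the finitely many values. Write $W_n^t$ for the correctors belonging to $(\hat u(t),\hat a(t))$, and put $\xi_n=W_n^{t_n}(y_n)$. Let $\chi_n=1$ if $(t_n,t_{n+1}]$ contains a jump, and $\chi_n=0$ otherwise. Below, $c_0$ depends only on $M$ and $\eta$, while $c$ denotes constants that may depend on $\varepsilon$ but not on $n$ or $\mu$.

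(2) *One iteration.* Suppose that $\|e_n\|\le\rho$. Since $y_{n+1}=S(y_n-h_nFy_n)$ and $U^{n+1}u(t_{n+1})=SU^nu(t_{n+1})$,
$$\begin{aligned}\|e_{n+1}\|^2&\le\Big\|e_n+\int_{t_n}^{t_{n+1}}\big(U^na(t)-Fy_n\big)\,dt\Big\|^2\\&\le(1-2\eta h_n)\|e_n\|^2+2\int_{t_n}^{t_{n+1}}\Lambda\big(y_n;U^nu(t_n),U^na(t)\big)\,dt+4M^2h_n^2.\end{aligned}\tag{3.3}$$
By (2.3) and the Lipschitz property of $\Lambda$, the last integrand is at most
$$\varepsilon+W_n^t(y_n)-W_{n+1}^t(Sy_n)+c_0(\omega(t)+h_n).$$
We have $\|y_{n+1}\|\le2M$ and $\|y_{n+1}-Sy_n\|\le Mh_n$. Hence $|\xi_n|,|\xi_{n+1}|\le c$, and
$$W_n^t(y_n)-W_{n+1}^t(Sy_n)\le\xi_n-\xi_{n+1}+c(h_n+\chi_n).$$
Put $L_n=\|e_n\|^2+2h_n\xi_n-3\varepsilon/(2\eta)$. Substitution in (3.3) yields
$$L_{n+1}\le(1-2\eta h_n)L_n+r_n,\tag{3.4}$$
where
$$r_n=\mu\big(c\lambda_n^2+c|\lambda_{n+1}-\lambda_n|-\varepsilon\lambda_n\big)^++c\mu\chi_n+2c_0\int_{t_n}^{t_{n+1}}\omega(t)\,dt.$$
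Under either alternative in (1.3), the positive parts form a summable sequence. Therefore $\sum_nr_n\le c\mu+2c_0\varepsilon$.

(3) *The iterates stay in $K_\rho$.* If $\|e_k\|\le\rho$ for $n_0\le k\le n$, then (3.4) gives $L_{n+1}\le L_{n_0}^++\sum_kr_k$. Hence
$$\|e_{n+1}\|^2\le\|e_{n_0}\|^2+\Big(2c_0+\frac3{2\eta}\Big)\varepsilon+c\mu.\tag{3.5}$$
Local boundedness of $F$ and induction show that $y_k\to S^{k+1}x_0$ as $\mu\to0$, for each fixed $k$. Thus $e_{n_0}\to S^{n_0+1}x_0-U^{n_0}u_0$. By (3.2), we can choose first $\varepsilon$ and then $\mu_0$ so that the right side of (3.5) is less than $\rho^2$ for $\mu<\mu_0$. For these $\mu$, induction gives $\|e_n\|\le\rho$ for all $n\ge n_0$.

(4) *Convergence.* Fix $\mu<\mu_0$. By step (3), steps (1) and (2) now apply with every $\varepsilon>0$ and all $n\ge n_0$. Since $\sum h_n=\infty$ and $\sum r_n<\infty$, (3.4) implies $L_n^+\to0$. Hence $\limsup\|e_n\|^2\le3\varepsilon/(2\eta)$ for every $\varepsilon$, so $e_n\to0$. Since $u(t_n)\to0$, we get $y_n\to0$ and $x_{n+1}=y_n-h_nFy_n\to0$. □

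For the converse, we construct a function whose gradient steps keep moving the iterates from one part of a noncompact orbit to a distant part. It is a sum of ridge functions along weakly null vectors. Such sums are the standard source of continuous convex functions that are unbounded on a ball [19].

**Proposition 3.3.** *Under the assumptions of Lemma 2.8, there are a $C^\infty$ function $f:H\to\mathbb R$, with $f-\frac12\|\cdot\|^2$ convex, and positive numbers $\mu_m\to0$ with the following property. For each $\mu=\mu_m$, the sequence*
$$x_{n+1}=(I-\mu\lambda_n\nabla f)S_nx_n$$
*is bounded and has no strongly convergent subsequence.*

*Proof.* Write $y_n=S_nx_n$, and put
$$D=1+\|p_0\|,\qquad\theta_0=(-\theta)^+,\qquad\Delta=\frac{r^2-\theta_0}5>0,\qquad\varepsilon=\min\Big\{1,\frac\Delta{13D}\Big\}.$$
For $\|d\|\le2D$ and $\|a\|\le D$, we then have
$$|\langle v,y\rangle-\langle d,a\rangle|\le\Delta\quad\text{if }\|v-d\|\le\varepsilon\text{ and }\|y-a\|\le4\varepsilon.\tag{3.6}$$

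(1) *Selection of orbit points.* For $m\ge1$ and $s\ge0$ we select points $a_{m,s},b_{m,s}$ of the orbit, and write $a'_{m,s}=a_{m,s}-z_s$ and $b'_{m,s}=b_{m,s}-z_s$. There are two kinds of selection.

* A point $a_{m,0}=p_{n_m}$ and a vector $w_m$ are taken from Lemma 2.8(ii), with tolerance $\varepsilon/m$. This selection has rank $m$.
* A pair $(b_{m,s},a_{m,s+1})=(p_k,p_{k+1})$ is taken from the sequence for $s$ in Lemma 2.8(i). This selection has rank $m+s+1$.

Make the selections one at a time, in order of nondecreasing rank. The candidates for the primed vectors form weakly null sequences, and weak convergence is uniform on compact sets. So at the $l$th selection we can require the following.

* Each new primed vector has inner product at most $\Delta/(4l)$ in absolute value with every $z_s$, with all primed vectors from earlier selections, and with all $p_i$ such that $i\le l$ or $i\le n_m$ for a previously selected $n_m$.
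* The new vector $a'$ satisfies $\|a'\|^2\ge r^2-\Delta/4$.
* A new pair satisfies $\langle b'_{m,s},a'_{m,s+1}\rangle\ge\theta-\Delta/4$ and
$$\sup_n\|S_nb_{m,s}-a_{m,s+1}\|\le2^{-l}\varepsilon.\tag{3.7}$$
* When $b_{m,0}$ is selected, the vector $v_{m,0}=w_m-b'_{m,0}$ satisfies
$$\langle v_{m,0},p_{n_m}-p_i\rangle>0\quad(i<n_m).\tag{3.8}$$

Put $d_{m,s}=a_{m,s}-b_{m,s}=a'_{m,s}-b'_{m,s}$. Expanding the inner products gives
$$\langle d_{m,s},a_{m,s}\rangle\ge\theta_0+4\Delta,\qquad\langle d_{m,s},a_{m',s'}\rangle\le\theta_0+\Delta\quad\big((m',s')\ne(m,s)\big).\tag{3.9}$$
The order of the selections also gives
$$\langle d_{m',s},p_i\rangle\le\Delta\quad\big(i\le n_m,\ m'\ge m,\ (m',s)\ne(m,0)\big).\tag{3.10}$$
All primed vectors lie in the closed span of the orbit. By the first requirement, the bounded family $\{d_{m,s}\}$ is therefore weakly null in any enumeration.

(2) *Definition of $f$.* For $s\ge1$, let $\phi_{m,s}$ be a convex $C^\infty$ function on $\mathbb R$ that vanishes on $(-\infty,\theta_0+2\Delta]$ and has derivative $1$ on $[\theta_0+3\Delta,\infty)$.

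Since $\|v_{m,0}-d_{m,0}\|\le\varepsilon/m$, relations (3.6), (3.8) and (3.9) allow us to choose $c_m,c_m'$ with
$$\theta_0+2\Delta<c_m<c_m'<\langle v_{m,0},p_{n_m}\rangle,\qquad\langle v_{m,0},p_i\rangle<c_m\quad(i<n_m).$$
Let $\phi_{m,0}$ be convex and $C^\infty$, vanish on $(-\infty,c_m]$, and have derivative $1$ on $[c'_m,\infty)$.

Start with $f_0=\frac12\|\cdot\|^2$, and suppose that the smooth function $f_{m-1}$ has been defined. For the iteration with $\nabla f_{m-1}$, each $y_i$ tends to $p_i$ as $\mu\to0$. Choose $0<\mu_m\le\varepsilon/(mD)$ so small that this iteration, with $\mu=\mu_m$, satisfies
$$\|y_i-p_i\|\le\varepsilon\ \ (i\le n_m),\qquad\langle v_{m,0},y_i\rangle<c_m\ \ (i<n_m),\qquad\langle v_{m,0},y_{n_m}\rangle>c_m'.\tag{3.11}$$
Put $h_{m,s}=\mu_m\lambda_{n_m+s}$ for $s\ge0$, and $v_{m,s}=d_{m,s}-h_{m,s}a_{m,s}$ for $s\ge1$. Define
$$f_m(x)=f_{m-1}(x)+\sum_{s\ge0}\frac{\phi_{m,s}(\langle v_{m,s},x\rangle)}{h_{m,s}},\qquad f=\lim_{m\to\infty}f_m.\tag{3.12}$$
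The numbers $\|v_{m,s}-d_{m,s}\|$ are at most $\varepsilon$ and tend to zero in any enumeration. Thus $\{v_{m,s}\}$ is bounded and weakly null. Every $\phi_{m,s}$ vanishes on $(-\infty,2\Delta]$, so each point of $H$ has a neighborhood on which only finitely many terms are nonzero. This applies to each $f_m$ and to $f$. They are therefore $C^\infty$, and $f-f_0$ is convex.

(3) *The iteration with $\nabla f$ and $\mu=\mu_m$.* By (3.6), (3.10) and (3.11), all terms of $f-f_{m-1}$ have zero gradient at the points $y_i$, $i<n_m$, in (3.11). Hence (3.11) also holds for the iteration with $\nabla f$.

We claim that
$$\|y_{n_m+s}-a_{m,s}\|\le4\varepsilon\quad(s\ge0).\tag{3.13}$$
Suppose that this holds for some $s$, and put $n=n_m+s$. By (3.6) and (3.9), every ridge function other than the one indexed by $(m,s)$ has zero gradient at $y_n$. Moreover, $\phi'_{m,s}(\langle v_{m,s},y_n\rangle)=1$; for $s=0$ this follows from (3.11). Therefore
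$$x_{n+1}=(1-h_{m,s})y_n-v_{m,s}.$$
For $s=0$, this and (3.11) give $\|x_{n+1}-b_{m,0}\|\le3\varepsilon$. For $s\ge1$, it gives
$$x_{n+1}-b_{m,s}=(1-h_{m,s})(y_n-a_{m,s}).$$
In both cases,
$$\|y_{n+1}-a_{m,s+1}\|\le\|x_{n+1}-b_{m,s}\|+\|S_{n+1}b_{m,s}-a_{m,s+1}\|.$$
By (3.7), the last terms have sum at most $\varepsilon$. Thus (3.13) follows by induction, and $\{x_n\}$ is bounded.

For $s\ge1$ and $s'\ne s$, relations (3.6), (3.9) and (3.13) give $\langle v_{m,s},y_{n_m+s}-y_{n_m+s'}\rangle\ge\Delta$. So $\{y_n\}$ has no convergent subsequence. There are only finitely many distinct $S_n$, and hence $\{x_n\}$ has none either. □

We can now characterize the starting points.

**Theorem 3.4.** *Let $T:H\to H$ be a $\kappa$-strict pseudo-contraction with a fixed point, let $\kappa\le\alpha<1$, and assume (1.3). For $x_0\in H$, the following are equivalent.*

(a) *The orbit $\{T_\alpha^nx_0\}$ is relatively compact.*

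(b) *For every hemicontinuous and strongly monotone $F:H\to H$, scheme (3.1) converges for small $\mu$ to the solution of $\mathrm{VI}(\mathrm{Fix}(T),F)$.*

(c) *The same holds for every $F=\nabla f$ with $f:H\to\mathbb R$ strongly convex and of class $C^\infty$.*

*If $\alpha>\kappa$, these conditions hold exactly when $\{T_\alpha^nx_0\}$ converges strongly.*

*Proof.* Put $S=T_\alpha$. Assume (a), let $F$ be given, and translate so that $x^*=0$. Lemma 2.5 gives $u_0\in E$ with $\|S^{n+1}x_0-U^nu_0\|\to0$. The corresponding set $K$ in Proposition 3.2 is compact, so $F$ is bounded on some $K_\rho$. Condition (3.2) holds for large $n_0$, and (b) follows.

Clearly (b) implies (c). If (a) fails, translate a fixed point of $S$ to the origin. Proposition 3.3, in case (A), shows that (c) fails. Finally, for $\alpha>\kappa$ the orbit converges weakly by Lemma 2.2, so it is relatively compact exactly when it converges strongly. □

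**Corollary 3.5.** *Assume (1.3).*

(i) *If $x_0\in\mathrm{Fix}(T)$, then (3.1) converges for small $\mu$ for every hemicontinuous and strongly monotone $F:H\to H$.*

(ii) *On $\ell^2$ there are a firmly nonexpansive $S$ with a fixed point, a point $x_0$, and a locally Lipschitzian, strongly monotone $F$ such that (1.2) fails to converge strongly for a sequence of values of $\mu$ tending to zero.*

*Proof.* In (i) the orbit is a single point. For (ii), take a firmly nonexpansive mapping of $\ell^2$ with a fixed point and an orbit that converges weakly but not strongly; see [20] and [21, Theorem 7.1]. Apply Theorem 3.4 with $T=S$ and $\alpha=\kappa=0$. The gradient of a $C^\infty$ function is locally Lipschitzian. □

Next we fix the operator and let the mapping and the starting point vary.

**Theorem 3.6.** *Let $F:H\to H$ be hemicontinuous and strongly monotone, let $0\le\alpha<1$, and assume (1.3). The following are equivalent.*

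(a) *$F$ is bounded on bounded sets.*

(b) *Scheme (3.1) converges for small $\mu$ for every $x_0\in H$ and every $\alpha$-strict pseudo-contraction $T:H\to H$ with a fixed point.*

*If (a) fails, then $T$, $x_0$ and $\mu_m\to0$ can be chosen so that $\|x_n\|\to\infty$ for each $\mu=\mu_m$.*

*Proof.* If (a) holds, translate so that $x^*=0$ and apply Proposition 3.2 with $u_0=0$, $K=\{0\}$, $n_0=0$ and $\rho=\|x_0\|+1$.

Suppose that (a) fails. By Lemma 2.2(i), it suffices to construct a suitable nonexpansive $S$ with $S0=0$. We do so in three steps.

(1) *Regions where $F$ is large.* Choose $b_j$ with $\|b_j\|\le R_0$ and $0<\|Fb_j\|\to\infty$, and put $v_j=Fb_j/\|Fb_j\|$. Monotonicity gives
$$\langle v_j,p-b_j\rangle\le\frac{\langle Fp,p-b_j\rangle}{\|Fb_j\|}\to0\quad(p\in H).$$
Thus $\limsup\langle v_j,p\rangle\le R_0$ for all $p$. Replacing $p$ by its multiples, we get $v_j\rightharpoonup0$. In particular, $H$ is infinite-dimensional.

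Put $R=2(R_0+2)$, and for a unit vector $e$ let
$$B(e)=\{y:\|y\|\le2R,\ \langle y,e\rangle\ge R/2\}.$$
If $\|e-v_j\|\le1/(2R)$ and $y\in B(e)$, then $\langle v_j,y-b_j\rangle\ge1$, so
$$3R\|Fy\|\ge\langle Fy,y-b_j\rangle\ge\langle Fb_j,y-b_j\rangle\ge\|Fb_j\|.$$
Since $v_j\rightharpoonup0$, we can choose $e$ orthogonal to any prescribed finite set, with $\inf_{B(e)}\|F\|$ as large as we wish.

(2) *Construction of $S$.* Put $\beta_k=(2k+6)R$, and take orthonormal $e_0,e_1$. Suppose that $e_0,\dots,e_n$ have been chosen, where $n\ge1$. There are $\rho_n\in(0,1]$ and $M_n$ such that $\|F\|\le M_n$ within distance $\rho_n$ of $Re_1,\dots,Re_n$. Choose $\mu_n\in(0,1/n]$, smaller than its predecessors, with $n\mu_nM_n\le\rho_n$. Then choose a unit vector $e_{n+1}$ orthogonal to $e_0,\dots,e_n$ such that
$$\mu_k\lambda_k\|Fy\|\ge\beta_{k+2}+2R\quad\big(y\in B(e_{n+1}),\ 1\le k\le n\big).\tag{3.14}$$

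Let $\Sigma x=\sum_n\langle x,e_n\rangle e_{n+1}$, and let $P$ be the projection onto the ball $\|x\|\le2R$. Let $\gamma:[4R,\infty)\to H$ be the piecewise affine path with $\gamma(4R)=0$ and $\gamma(\beta_k)=Re_k$ for $k\ge0$. It is $1$-Lipschitzian. Define
$$Sx=\begin{cases}\Sigma(2P-I)x,&\|x\|\le4R,\\ \gamma(\|x\|),&\|x\|\ge4R.\end{cases}$$
Both expressions are nonexpansive on their domains and vanish on the common sphere. Splitting a segment at that sphere shows that $S$ is nonexpansive on $H$. Also $S0=0$.

(3) *Divergence.* Take $x_0=Re_0$ and $\mu=\mu_m$, and write $y_n=Sx_n$. Induction gives
$$\|y_i-Re_{i+1}\|\le\|x_i-Re_i\|\le i\mu_mM_m\le\rho_m\quad(0\le i\le m).$$
In particular, $y_m\in B(e_{m+1})$. Suppose that $n\ge m$ and $y_n\in B(e_j)$ for some $j\ge n+1$. Since $\mu_m\ge\mu_n$, (3.14) gives $\|x_{n+1}\|\ge\beta_{n+2}$. Thus $y_{n+1}$ lies on a segment $[Re_k,Re_{k+1}]$ with $k\ge n+2$, and this segment is contained in $B(e_k)\cup B(e_{k+1})$. By induction, $\|x_{n+1}\|\ge\beta_{n+2}$ for all $n\ge m$. □

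## 4. The Parallel and Cyclic Algorithms

Let $T_i:H\to H$ be $\kappa_i$-strict pseudo-contractions, $1\le i\le N$, with $C=\bigcap_{i=1}^N\mathrm{Fix}(T_i)\ne\emptyset$.

The parallel algorithm is (3.1) with $T=\sum_i\gamma_iT_i$, where $\gamma_i>0$, $\sum_i\gamma_i=1$ and $\max_i\kappa_i\le\alpha<1$. By [12], $T$ is a $(\max_i\kappa_i)$-strict pseudo-contraction with $\mathrm{Fix}(T)=C$. Theorem 3.4 therefore gives the following.

**Theorem 4.1.** *Assume (1.3). The parallel algorithm started at $x_0$ converges for small $\mu$ to the solution of $\mathrm{VI}(C,F)$, for every hemicontinuous and strongly monotone $F:H\to H$, if and only if $\{T_\alpha^nx_0\}$ is relatively compact.*

For the cyclic algorithm, let $T_{\alpha_i}=\alpha_iI+(1-\alpha_i)T_i$ with $\kappa_i<\alpha_i<1$. Let $[n]\in\{1,\dots,N\}$ be congruent to $n$ modulo $N$. The algorithm is
$$x_{n+1}=(I-\mu\lambda_nF)T_{\alpha_{[n+1]}}x_n\quad(n\ge0).\tag{4.1}$$
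Put $Q=T_{\alpha_N}\cdots T_{\alpha_1}$.

**Theorem 4.2.** *Assume (1.3). For $x_0\in H$, the following are equivalent.*

(a) *The sequence $\{Q^nx_0\}$ converges strongly.*

(b) *For every hemicontinuous and strongly monotone $F:H\to H$, scheme (4.1) converges for small $\mu$ to the solution of $\mathrm{VI}(C,F)$.*

(c) *The same holds for every gradient of a $C^\infty$ strongly convex function on $H$.*

*In particular, (b) holds whenever $x_0\in C$.*

*Proof.* (1) *The unperturbed sequence.* Put $S_n=T_{\alpha_{[n+1]}}$ and $p_n=S_n\cdots S_0x_0$. By Lemma 2.2, $\mathrm{Fix}(Q)=C$, the sequence $\{Q^nx_0\}$ converges weakly, and $\sum\|p_{n+1}-p_n\|^2<\infty$. Hence $\{p_n\}$ converges weakly, and it is relatively compact exactly when (a) holds.

For each $i$ and $k$ there is $t$ with $0\le t<N$ and $T_{\alpha_i}p_{k+t}=p_{k+t+1}$. Therefore
$$\|T_{\alpha_i}p_k-p_k\|\le2\|p_{k+t}-p_k\|+\|p_{k+t+1}-p_{k+t}\|\to0.$$
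After translating a point of $C$ to the origin, we are in case (B).

(2) *(b) implies (c), and (c) implies (a).* The first implication is immediate. The second follows from step (1) and Proposition 3.3.

(3) *(a) implies (b).* On $H^N$ define
$$\mathbf S(x^1,\dots,x^N)=(T_{\alpha_N}x^N,T_{\alpha_1}x^1,\dots,T_{\alpha_{N-1}}x^{N-1}),\qquad\mathbf F(x^1,\dots,x^N)=(Fx^1,\dots,Fx^N).$$
Then $\mathbf S$ is nonexpansive, and $\mathbf F$ is hemicontinuous and strongly monotone. Since $\mathrm{Fix}(Q)=C$, we have $\mathrm{Fix}(\mathbf S)=\{(x,\dots,x):x\in C\}$. The solution of $\mathrm{VI}(\mathrm{Fix}(\mathbf S),\mathbf F)$ is thus $(x^*,\dots,x^*)$.

Take $\mathbf x_0=(x_0,x^*,\dots,x^*)$. For $n\ge1$, the point $\mathbf S^n\mathbf x_0$ has $p_{n-1}$ in position $[n+1]$ and $x^*$ elsewhere. By (a), this orbit is relatively compact. Theorem 3.4, with $\alpha=\kappa=0$, shows that $\mathbf x_{n+1}=(I-\mu\lambda_n\mathbf F)\mathbf S\mathbf x_n$ converges to $(x^*,\dots,x^*)$ for small $\mu$. The coordinate of $\mathbf x_n$ in position $[n+1]$ is the iterate $x_n$ of (4.1). Hence $x_n\to x^*$. □

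Hundal [22] found a half-space and a closed convex cone in $\ell^2$ whose alternating projections converge weakly but not strongly from a certain point. A projection $P$ equals $T_{1/2}$ for the nonexpansive mapping $T=2P-I$. By Theorem 4.2, the cyclic algorithm can therefore fail for arbitrarily small $\mu$ already with two projections and a $C^\infty$ strongly convex objective.

## References

[1] I. Yamada, "The hybrid steepest descent method for the variational inequality problem over the intersection of fixed point sets of nonexpansive mappings," in *Inherently Parallel Algorithms in Feasibility and Optimization and Their Applications*, pp. 473–504, North-Holland, 2001.

[2] H. K. Xu and T. H. Kim, "Convergence of hybrid steepest-descent methods for variational inequalities," *Journal of Optimization Theory and Applications*, vol. 119, pp. 185–201, 2003.

[3] K. Aoyama and Y. Kimura, "A note on the hybrid steepest descent methods," arXiv:1101.0881, 2011.

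[4] A. Gibali, S. Reich, and R. Zalas, "Outer approximation methods for solving variational inequalities in Hilbert space," arXiv:1702.00812, 2017.

[5] S. He and H. K. Xu, "Variational inequalities governed by boundedly Lipschitzian and strongly monotone operators," *Fixed Point Theory*, vol. 10, pp. 245–258, 2009.

[6] S. He and X.-L. Liang, "Hybrid steepest-descent methods for solving variational inequalities governed by boundedly Lipschitzian and strongly monotone operators," *Fixed Point Theory and Applications*, vol. 2010, Article ID 673932, 2010.

[7] C. Yang and S. He, "Iterative algorithms for variational inequalities governed by boundedly Lipschitzian and strongly monotone operators," *Journal of Applied Mathematics*, vol. 2015, Article ID 175254, 2015.

[8] Ya. I. Alber, A. N. Iusem, and M. V. Solodov, "On the projected subgradient method for nonsmooth convex optimization in a Hilbert space," *Mathematical Programming*, vol. 81, pp. 23–35, 1998.

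[9] R. E. Bruck, "The iterative solution of the equation $y\in x+Tx$ for a monotone operator $T$ in Hilbert space," *Bulletin of the American Mathematical Society*, vol. 79, pp. 1258–1261, 1973.

[10] H. H. Bauschke and P. L. Combettes, *Convex Analysis and Monotone Operator Theory in Hilbert Spaces*, 2nd edition, Springer, 2017.

[11] H. Brezis, *Opérateurs maximaux monotones et semi-groupes de contractions dans les espaces de Hilbert*, North-Holland, 1973.

[12] G. L. Acedo and H. K. Xu, "Iterative methods for strict pseudo-contractions in Hilbert spaces," *Nonlinear Analysis*, vol. 67, pp. 2258–2271, 2007.

[13] F. E. Browder, "Convergence of approximants to fixed points of nonexpansive nonlinear mappings in Banach spaces," *Archive for Rational Mechanics and Analysis*, vol. 24, pp. 82–90, 1967.

[14] H. Freudenthal and W. Hurewicz, "Dehnungen, Verkürzungen, Isometrien," *Fundamenta Mathematicae*, vol. 26, pp. 120–122, 1936.

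[15] P. Walters, *An Introduction to Ergodic Theory*, Springer, 1982.

[16] C. M. Dafermos and M. Slemrod, "Asymptotic behavior of nonlinear contraction semigroups," *Journal of Functional Analysis*, vol. 13, pp. 97–106, 1973.

[17] L. C. Evans, "The perturbed test function method for viscosity solutions of nonlinear PDE," *Proceedings of the Royal Society of Edinburgh, Section A*, vol. 111, pp. 359–375, 1989.

[18] J. Peypouquet and S. Sorin, "Evolution equations for maximal monotone operators: asymptotic analysis in continuous and discrete time," *Journal of Convex Analysis*, vol. 17, pp. 1113–1163, 2010.

[19] J. Borwein, S. Fitzpatrick, and J. Vanderwerff, "Examples of convex functions and classifications of normed spaces," *Journal of Convex Analysis*, vol. 1, pp. 61–73, 1994.

[20] A. Genel and J. Lindenstrauss, "An example concerning fixed points," *Israel Journal of Mathematics*, vol. 22, pp. 81–86, 1975.

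[21] H. H. Bauschke and Tran Thanh Tung, "Cesàro means of firmly nonexpansive iterates need not converge strongly," arXiv:2605.25491, 2026.

[22] H. S. Hundal, "An alternating projection that does not converge in norm," *Nonlinear Analysis*, vol. 57, pp. 35–61, 2004.
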